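# Instance-Optimal Mining of Top-K Frequent Items with Flexible Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much memory it takes to find the $k$ items of highest max-frequency in a *given* stream. We consider algorithms that may decline to answer but never give a wrong answer. For constant-factor approximations, we show that one explicit statistic of the stream, its crowding number, determines this memory up to polylogarithmic factors.

One deterministic summary attains the bound on every stream. Suppose that a stream has length $n$ over $m\ge 4k$ items, and that some error-free $\alpha$-approximate algorithm with $s$ bits answers on half of its renamings. That algorithm may be nondeterministic and designed for this stream. Then our summary returns a $(1+\varepsilon)$-approximate top-$k$ list once its budget reaches $O(\alpha\varepsilon^{-1}(s+\log mn)\log^2 n)$ words. The same summary has this guarantee for fixed windows and for every monotone time decay, with the measure chosen at query time. No guarantee of this kind is possible for exact answers, or against competitors that may err.

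For exchangeable streams, including i.i.d. streams with an arbitrary unknown distribution, we also obtain exact answers. With high probability, the MinSummary heuristic of Lam and Calders reports the exact top-$k$ max-frequency items at all times from $O((k+\log n)\log n)$ words.

### Categories and Subject Descriptors
H.2.8 [Database applications]: Data mining

### General Terms
Algorithms, Theory

### Keywords
Data streams, max-frequency, top-k items, instance optimality

## 1. INTRODUCTION

This paper is about reporting the currently most frequent items of a stream that has too many distinct items to track individually. Trending queries and heavy network flows are typical examples. In such applications memory is allocated before the data is seen, and a short reliable list is often more useful than a long doubtful one.

Existing summaries differ in how they treat the past. Some count over the whole stream [16, 3]. Others use a window [8, 15, 2] or a decay function [6, 7]. The max-frequency of Calders, Dexters and Goethals [4, 5] lets each item choose the window in which it is most frequent, so that no window length has to be fixed.

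Lam and Calders [14] introduced the top-$k$ problem for this measure. They showed that exact deterministic algorithms which store border points need memory linear in the number of items. They then gave two pruning algorithms without false positives. MeanSummary has a bounded probability of missing an item when the distribution is fixed and known. MinSummary needs no such knowledge, but its recall was only measured. Both used little memory in experiments, and no memory bound was proved. This leaves a basic question: *which streams admit a small summary, and can one summary serve all of them?*

The literature on ordinary frequencies does not answer this. The window and decay summaries above have errors proportional to the total weight in the window, which can be far larger than the weight of the $k$-th item. Berinde et al. [3] obtain errors that adapt to the tail of the distribution, for whole-stream counts. Their lower bound, like the deterministic lower bounds of Kamath, Price and Woodruff [13], concerns specially constructed inputs. We need a lower bound for every input.

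We adopt instance optimality, due to Fagin, Lotem and Naor [10]. Our competitor knows the input up to the names of the items, as in the unlabeled certificates that Grossman, Komargodski and Naor [11] study for query complexity. We prove the following results.

- **A lower bound for every stream.** We define the crowding number $\Delta_k$ of a stream. If there are $m\ge4k$ possible items, an error-free $\alpha$-approximate algorithm that answers on half of the renamings of the stream needs $\Omega(\Delta_k/(\alpha\log n))-O(\log mn)$ bits. There is no restriction on what it stores (Theorem 1).
- **A matching summary.** A deterministic summary with $O(\varepsilon^{-1}K\log n)$ words never gives a wrong $(1+\varepsilon)$-approximate answer, and it answers whenever $\Delta_k<K$ (Theorem 2). Hence it is instance-optimal up to polylogarithmic factors for constant $\alpha$ and $\varepsilon$ (Theorem 3). This holds simultaneously for max-frequency, fixed windows and all monotone decays.
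- **The limits of such a guarantee.** If answers must be exact, or if the competitor may err, every single algorithm loses a factor $n^{1/2-o(1)}$ on some stream (Lemmas 3 and 4).
- **Exact answers for unknown distributions.** On every exchangeable stream, MinSummary is exact at all times with high probability while storing $k+O(\sqrt{k\log n}+\log n)$ items (Theorem 4).

Section 2 fixes the measures and the computational model. Section 3 proves instance optimality and its limits. Section 4 treats exchangeable streams, and Section 5 lists open questions.

## 2. BACKGROUND AND PRELIMINARIES

Items come from $[m]=\{1,\dots,m\}$, and streams have length at most $n$, where $n\ge2$. Logarithms are binary unless written $\ln$. A word has $O(\log mn)$ bits. Table 1 collects the remaining notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $S_{j,t}$, $S_t$ | the block $s_j\cdots s_t$, and $S_{1,t}$ |
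| $count(a,A)$ | the number of occurrences of $a$ in $A$ |
| $freq(a,A)$ | $count(a,A)$ divided by the length of $A$ |
| $a^w$ | $w$ consecutive copies of $a$ |
| $\pi(S)$ | the *renaming* of $S$ by a permutation $\pi$ of $[m]$ |
| $L$ | $\lfloor\log n\rfloor+1$, so that $2^L>n$ |

**DEFINITION 1 (MAX-FREQUENCY [4]).** $MaxFreq(a,S_t)=\max_{1\le j\le t}freq(a,S_{j,t})$.

Our arguments in Section 3 work for a larger class of measures.

**DEFINITION 2 (RECENCY MEASURE).** *A recency measure for streams of length $n$ is a finite nonempty set $\Lambda$ of vectors $\lambda$ with $0\le\lambda_1\le\dots\le\lambda_n$. We write*
$$\lambda(a)=\sum_{t:\,s_t=a}\lambda_t,\qquad score(a)=\max_{\lambda\in\Lambda}\lambda(a),$$
*and we let $\theta_k$ be the $k$-th largest score.*

Max-frequency has one vector for each window length $w$, with entries $1/w$ on the last $w$ positions and $0$ elsewhere. Omitting the short windows gives the variant with a minimum window length. Whole-stream frequency, a fixed window and a monotone decay each have a single vector.

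For $\alpha\ge1$, a set $T$ of $k$ items is an *$\alpha$-answer* if
$$score(x)\le\alpha\cdot score(a)\qquad\text{for all }a\in T,\ x\notin T.$$
The case $\alpha=1$ is an exact answer. If $\theta_k>\alpha\theta_{k+1}$, the exact top-$k$ set is the only $\alpha$-answer.

**DEFINITION 3 (MONITOR).** *A monitor with $s$ bits has at most $2^s$ states at each time $0,\dots,n$. It reads the stream once, following an arbitrary nondeterministic transition relation that may depend on the time. Some final states are labeled with a set of $k$ items. The monitor **answers** on a stream if some run ends in a labeled state. It is **$\alpha$-safe** if, on every stream in $[m]^n$, every label that can be reached is an $\alpha$-answer.*

A monitor can be designed for one stream $S$, one measure and one $k$. Nondeterminism amounts to receiving arbitrary advice about the future, which the monitor must check.

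We only require a monitor to answer on half of the renamings of $S$. Without renaming, it could compare its input with a built-in copy of $S$ and would need no memory.

The model includes zero-error randomized algorithms that answer with probability at least $1/2$ on a random renaming: fix the best coins. It also includes error-free $p$-pass algorithms, at $2p$ times the memory: guess the states between passes and simulate the passes in parallel.

## 3. THEORETICAL RESULTS

We first define the statistic that governs memory and show that a large value forces a block structure in the stream. From this structure we derive the lower bound. We then give the summary, and finally show why the guarantee takes the form it does.

### 3.1 The Crowding Number

**DEFINITION 4 (CROWDING NUMBER).** *For $\theta_k>0$,*
$$\Delta_k(S,\Lambda)=\max_{\lambda\in\Lambda}\ \sum_{a}\min\Bigl\{1,\frac{\lambda(a)}{\theta_k}\Bigr\}.$$

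An item that reaches the $k$-th score contributes one, however heavy it is. Lighter items contribute in proportion to their weight. The crowding number is invariant under renaming, and $1\le\Delta_k\le m$.

For max-frequency we also have $\Delta_k\le1/\theta_k$. A stream of $n$ different items has $\theta_k=1/k$ and $\Delta_k=k$, so many distinct items need not be an obstacle. In contrast, the stream $a_m^m\,a_{m-1}^{m-1}\cdots a_2^2\,a_1^{m^2}$, of the type used in the lower bound of [14], has $\theta_2=m/n$ and $\Delta_2\ge m/2$.

Fix $\lambda$. The *weight* of an item in a block of consecutive positions is the sum of $\lambda_t$ over its occurrences in that block.

**LEMMA 1.** *Let $c>0$, let $q$ be a positive integer, and suppose that $\sum_a\min\{c,\lambda(a)\}>5Lqc$. Then for some $p\ge1$ the stream contains $p$ disjoint blocks, each having $q$ items of weight at least $c/p$.*

PROOF. For each $i=0,\dots,L$, scan the stream and close a block as soon as $q$ items have weight at least $c/2^i$ in it. If this closes $2^i$ blocks for some $i$, we are done.

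Otherwise, for every $i$ we get a partition $\mathcal P_i$ into at most $2^i$ intervals, counting the unfinished one. In each of these intervals, at most $q$ items have weight at least $c/2^i$. Call a position *$i$-heavy* if its item has weight at least $c/2^i$ in the interval of $\mathcal P_i$ containing that position.

The partition $\mathcal P_0$ has a single interval. So the items with $\lambda(a)\ge c$ contribute at most $qc$ to the sum, and the positions of all other items are not $0$-heavy.

A position $t$ that is not $L$-heavy has $\lambda_t<c/2^L$. These positions have total weight at most $c$.

Every remaining position is $i$-heavy but not $(i-1)$-heavy for some $1\le i\le L$. Together, $\mathcal P_i$ and $\mathcal P_{i-1}$ cut the stream into at most $3\cdot2^{i-1}$ cells. Within one cell, such positions belong to at most $q$ items, each of weight less than $c/2^{i-1}$ in the cell. Their total weight is therefore at most $3qc$ for each $i$.

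The sum is thus at most $qc+c+3Lqc\le5Lqc$, a contradiction. $\square$

### 3.2 The Least Space Requirement on a Given Stream

A small monitor cannot remember the names of all $q$ heavy items of a block. We use this to slip one new item into many blocks without changing the final state. Planting an item in a constant fraction of the blocks is also the idea behind the communication problem of [13]. Here the blocks come from the given stream, may share items in any way, and are altered only by renaming.

**THEOREM 1.** *Let $S\in[m]^n$, let $\Lambda$ be a recency measure with $\theta_k>0$, and let $m\ge4k$. If an $\alpha$-safe monitor with $s$ bits answers on $\pi(S)$ for at least half of the permutations $\pi$, then*
$$\Delta_k(S,\Lambda)\le25\,\alpha L\,\bigl(2s+\log(nm^2)+3\bigr).$$

PROOF. Put $q=2s+\lceil\log(nm^2)\rceil+2$ and $c=5\alpha\theta_k$. Suppose that $\Delta_k>25\alpha Lq$, and let $\lambda$ attain the maximum in Definition 4. Then
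$$\sum_a\min\{c,\lambda(a)\}\ge\theta_k\Delta_k>5Lqc.$$
Lemma 1 gives disjoint blocks $B_1,\dots,B_p$ and sets $A_1,\dots,A_p$ of $q$ items. Each item of $A_h$ has weight at least $c/p$ in $B_h$.

For a block index $h$, states $u,v$ and items $z,y$, define a set $X(h,u,v,z,y)$. It consists of all $x$ for which there is a permutation $\rho$ such that:

1. $\rho(z)=y$;
2. $x\in\rho(A_h)$;
3. the monitor can move from $u$ to $v$ while reading $\rho(B_h)$ at the positions of $B_h$.

Call such a set *small* if it has fewer than $m/2$ elements. Call $\pi$ *bad* if $\pi(A_h)\subseteq X(h,u,v,z,y)$ for some small set.

The sets $X$ do not depend on $\pi$. A uniformly random $\pi$ maps $A_h$ into a given small set with probability at most $2^{-q}$. Hence
$$\Pr[\pi\text{ is bad}]\le n\,2^{2s}m^2\,2^{-q}\le 1/4.$$
So there is a permutation $\pi$ that is not bad and on which the monitor answers. Fix a run on $\pi(S)$ that ends with a label $T$.

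At most $k-1$ items have score above $\theta_k$. Choose $y\in T$ with score at most $\theta_k$ in $\pi(S)$, and put $z=\pi^{-1}(y)$. Let $u_h,v_h$ be the states of the run just before and just after $B_h$, and let $X_h=X(h,u_h,v_h,z,y)$.

Taking $\rho=\pi$ shows that $\pi(A_h)\subseteq X_h$. Since $\pi$ is not bad, $|X_h|\ge m/2$, and therefore $|X_h\setminus T|\ge m/4$. By averaging, some item $x\notin T$ lies in at least $p/4$ of the sets $X_h$.

For each such $h$, replace the block $\pi(B_h)$ by $\rho_h(B_h)$, where $\rho_h$ witnesses $x\in X_h$. Call the resulting stream $S'$. The states at the ends of each replaced block are unchanged, so the monitor has a run on $S'$ that ends with $T$.

Every $\rho_h$ is a permutation mapping $z$ to $y$. Thus $y$ occupies the same positions in $S'$ as in $\pi(S)$, and its score in $S'$ is at most $\theta_k$. The score of $x$ in $S'$ is at least $(p/4)(c/p)>\alpha\theta_k$. So $T$ is not an $\alpha$-answer for $S'$, which contradicts safety. $\square$

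On the second example of Section 3.1, this gives $\Omega(m/\log m)$ bits for every constant $\alpha$. The theorem applies equally to any recorded stream, whatever its drift, bursts or dependencies.

### 3.3 An Instance-Optimal Algorithm

Fix an integer $K\ge1$ and $0<\varepsilon\le1$, and put
$$b=\lceil30/\varepsilon\rceil+1,\qquad\gamma=\frac{10}{b-1}\le\frac\varepsilon3.$$

The summary runs one copy of Algorithm 1 for each level $i=0,\dots,L$. It uses the counters of Misra and Gries [16], and it records a time stamp when a counter fills up, as Lee and Ting [15] and Ben Basat et al. [2] do. Dyadic resolutions go back to Datar et al. [8].

The difference is the rule for ending an epoch. An epoch ends when it has seen evidence of crowding, rather than after a fixed time. A few very frequent items never cause an epoch to end.

**Algorithm 1** *EpochSummary*$(K,\varepsilon)$, level $i$, with $r=2^i$

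```
 1: start an epoch with all counters 0, no stamps, and d ← 0
 2: while an item a arrives at time t do
 3:    c[a] ← c[a] + 1
 4:    if c[a] = r then
 5:       c[a] ← 0, and add the stamp (a,t) to the current epoch
 6:       if this epoch has b+1 stamps of a, delete the oldest one
 7:    else if bK counters are positive then
 8:       subtract 1 from each positive counter, and set d ← d + 1
 9:    end if
10:    if d = r or the current epoch holds bK stamps then
11:       close the current epoch and discard all older epochs
12:       start an epoch with all counters 0, no stamps, and d ← 0
13:    end if
14: end while
```

A level stores its positive counters, and the stamps and starting times of at most two epochs. This takes $O(bK)$ words. Each decrement is paid for by an earlier increment, so an arrival costs an amortized constant number of dictionary operations per level.

#### 3.3.1 Accuracy Analysis

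We describe a query at time $n$. Earlier times are handled in the same way.

A level *covers* position $j$ if it has not closed any epoch, or if its last closed epoch starts at or before $j$. Otherwise that closed epoch lies inside $S_{j,n}$. Let $g_j$ be the largest $2^i$ such that level $i$ does not cover $j$, and let $g_j=0$ if all levels cover $j$.

Let $\sigma_i(a,j)$ be the number of stored level-$i$ stamps of $a$ with time at least $j$, and put
$$\hat c(a,j)=\max\Bigl\{0,\ \max_i\ \bigl(2^i(\sigma_i(a,j)-1)+1\bigr)\Bigr\}.$$
Both $g_j$ and $\hat c(a,j)$ can be computed from the summary.

**LEMMA 2.** *For every item $a$ and every position $j$,*
$$\hat c(a,j)\le count(a,S_{j,n})\le(1+\gamma)\,\hat c(a,j)+10g_j.\tag{1}$$
*Moreover,*
$$\sum_a\min\{b\,g_j,\ count(a,S_{j,n})\}\ge K\,b\,g_j.\tag{2}$$

PROOF. Each level-$i$ stamp of $a$ requires $2^i$ occurrences of $a$ since its previous stamp, and it is issued at the last of them. This gives the left side of (1).

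For the right side, let $i$ be the least level that covers $j$ and has $\sigma_i(a,j)<b$. Such a level exists, because level $L$ never issues a stamp or closes an epoch. Write $r=2^i$ and $\sigma=\sigma_i(a,j)$.

No level-$i$ stamp of $a$ with time at least $j$ has been lost. Indeed, discarded epochs end before $j$, and a deletion in line 6 leaves $b$ later stamps in the same epoch.

If $i=0$, every occurrence issues a stamp. Then $count(a,S_{j,n})=\sigma\le\hat c(a,j)$.

Now let $i\ge1$. The window $S_{j,n}$ meets at most two epochs of level $i$. In each of them, the counter of $a$ is decremented at most $r$ times and ends below $r$. Therefore
$$count(a,S_{j,n})\le r\sigma+4r\le\hat c(a,j)+5r.$$
By the choice of $i$, one of two cases holds. If level $i-1$ does not cover $j$, then $5r\le10g_j$. Otherwise $\sigma_{i-1}(a,j)\ge b$, so $\hat c(a,j)\ge(b-1)r/2$ and $5r\le\gamma\,\hat c(a,j)$. This proves (1).

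Inequality (2) is trivial if $g_j=0$. Otherwise the window contains a closed epoch of the level with $r=g_j$.

If that epoch closed because $d=r$, it executed line 8 exactly $r$ times, each time on $bK$ different items. Item $a$ took part at most $\min\{r,count(a,S_{j,n})\}$ times, and (2) follows.

If it closed with $bK$ stamps, let $e_a\le b$ be the number belonging to $a$. Then $re_a\le\min\{br,count(a,S_{j,n})\}$, and summing over $a$ gives (2). $\square$

Inequality (1) tells the summary how large its error can be. Inequality (2) says that a large error occurs only in a crowded window.

To answer a query $(\Lambda,k)$, we write each weight vector as a nonnegative combination of windows, as in [6]. With $\lambda_0=0$ and $\nu_j=\lambda_j-\lambda_{j-1}\ge0$, we have $\lambda(a)=\sum_j\nu_j\,count(a,S_{j,n})$. Define
$$low(a)=\max_{\lambda\in\Lambda}\sum_j\nu_j\,\hat c(a,j),\qquad\eta=10\max_{\lambda\in\Lambda}\sum_j\nu_j\,g_j.$$
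Let $\ell$ be the $k$-th largest value of $low$.

**Query rule.** *If $\ell>0$ and $\eta\le2\gamma\ell$, report the $k$ items with the largest values of $low$, in decreasing order. Otherwise decline.*

Items without stamps have $low(a)=0$ and need not be examined. For max-frequency, the maxima can be found by inspecting the stored times, because $\hat c(a,j)$ and $g_j$ are step functions of $j$. For a general measure, the weights are supplied with the query and are not part of the summary.

**THEOREM 2.** *EpochSummary$(K,\varepsilon)$ uses $O(\varepsilon^{-1}K\log n)$ words. For every stream, query time, recency measure and $k$, the following hold.*

*(a) If it reports a list, every prefix of the list is a $(1+\varepsilon)$-answer of its size. Each listed item satisfies $low(a)\le score(a)\le(1+\varepsilon)\,low(a)$.*

*(b) It reports a list whenever $\theta_k>0$ and $\Delta_k<K$.*

PROOF. There are $L+1$ levels of $O(bK)$ words each. By (1), every item satisfies
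$$low(a)\le score(a)\le(1+\gamma)\,low(a)+\eta.\tag{3}$$

(a) Let $a$ be listed, and let $x$ be any item with $low(x)\le low(a)$, possibly $a$ itself. Since $\eta\le2\gamma\ell\le2\gamma\,low(a)$, inequality (3) gives
$$score(x)\le(1+3\gamma)\,low(a)\le(1+\varepsilon)\,low(a)\le(1+\varepsilon)\,score(a).$$
Both claims follow.

(b) Fix $\lambda\in\Lambda$ and put $G=b\sum_j\nu_jg_j$. A minimum of two sums is at least the sum of the termwise minima. So (2) gives
$$\sum_a\min\{G,\lambda(a)\}\ \ge\ \sum_j\nu_j\sum_a\min\{b\,g_j,\ count(a,S_{j,n})\}\ \ge\ KG.$$
If $G\ge\theta_k$, then $\Delta_k\ge\sum_a\min\{1,\lambda(a)/G\}\ge K$, contrary to assumption. Hence $G<\theta_k$ for every $\lambda$, and $\eta<10\theta_k/b\le\gamma\theta_k$.

There are $k$ items with score at least $\theta_k$. By (3) and $\gamma\le1/3$,
$$\ell\ge\frac{1-\gamma}{1+\gamma}\,\theta_k\ge\frac{\theta_k}2.$$
So $\ell>0$ and $\eta\le2\gamma\ell$. $\square$

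#### 3.3.2 Comparison with Tailored Monitors

Combining the two bounds gives our main result.

**THEOREM 3.** *Let $\alpha\ge1$, $0<\varepsilon\le1$ and an integer $s\ge0$ be given. Put*
$$K=\bigl\lfloor25\,\alpha L\,(2s+\log(nm^2)+3)\bigr\rfloor+1.$$
*Then EpochSummary$(K,\varepsilon)$ uses $O(\alpha\varepsilon^{-1}(s+\log mn)\log^2n)$ words and has the following property.*

*Take any stream $S$, any recency measure, and any $k\le m/4$ with $\theta_k>0$. If some $\alpha$-safe monitor with $s$ bits answers on half of the renamings of $S$, then EpochSummary reports a $(1+\varepsilon)$-answer on every renaming of $S$.*

PROOF. Theorem 1 gives $\Delta_k<K$, and $\Delta_k$ is invariant under renaming. Apply Theorem 2. $\square$

The summary depends only on $n$, its budget and $\varepsilon$. The competitor may depend on the stream, the measure, the query time and $k$.

In the terms of [14], the summary has nearly optimal recall among algorithms without false positives. It can report the longest list that passes the query rule. Up to length $m/4$, this list is as long as any that a safe competitor with polylogarithmically less memory can supply for half of the renamings, ignoring items of score zero.

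### 3.4 The Limits of Instance Optimality

Theorem 3 allows our answer a factor $1+\varepsilon$, and it requires the competitor to be error-free. Neither condition can be dropped. Both counterexamples use max-frequency with $k=2$.

**LEMMA 3.** *For infinitely many $n$ there is a family of streams of length $n$ over $O(\sqrt n)$ items with two properties. For each member, a deterministic $1$-safe monitor with $O(\log n)$ bits answers on all its renamings. Any one zero-error one-pass algorithm that answers exactly on every member with probability at least $2/3$ needs $\Omega(\sqrt n)$ bits.*

PROOF. Let $d\ge2$, $D=2d+1$, $N=4D^2$ and $m=2d+2$. Fix two items $y,z$. For a sequence $A=(a_1,\dots,a_d)$ of distinct other items and an item $x\notin\{y,z\}$, consider
$$z^{D+1}\ a_1^2\cdots a_d^2\ x^D\ y^N.$$
The part before $y^N$ has length $3D$. For $c\le D+1$ we have $(c+1)/(N+3D)>c/N$. So if $x\in A$, then $x$ has $D+2$ occurrences and $\{y,x\}$ is the only exact answer. If $x\notin A$, then $z$ beats $x$, and $\{y,x\}$ is wrong. The family consists of the streams with $x\in A$.

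A monitor designed for $x=a_i$ stores the three items it reads in the roles of $z$, $a_i$ and $y$. It checks that they are distinct, that each fills its prescribed positions, and that $z$ occurs nowhere else. Any further item then occurs at most $2d$ times, so $\{y,x\}$ is an exact answer.

Now take one algorithm with $s$ bits for the whole family. Choose $A$ uniformly and $x$ uniformly from $A$. Fix the coins so that the algorithm answers with probability at least $2/3$.

Its state $u$ after $a_d^2$ determines the set $X(u)$ of items $x\notin\{y,z\}$ for which the continuation $x^Dy^N$ produces $\{y,x\}$. Safety gives $X(u)\subseteq A$. Also $\mathbb E|X(u)|\ge2d/3$, so $|X(u)|\ge d/2$ with probability at least $1/3$.

A fixed set of at least $d/2$ items lies in $A$ with probability at most $2^{-d/2}$. Hence $2^s2^{-d/2}\ge1/3$. Since $n=\Theta(d^2)$, the claim follows. $\square$

**LEMMA 4.** *For infinitely many $n$ there is a family of streams of length $n$ over $O(\sqrt n)$ items with two properties. For each member, a randomized monitor with $O(\log n)$ bits answers exactly on all its renamings and gives a wrong answer with probability at most $1/3$ on every input. Any one randomized one-pass algorithm that finds a $3/2$-answer on every member with probability at least $2/3$ needs $\Omega(\sqrt n)$ bits.*

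PROOF. Let $d\ge8$ be divisible by $4$, and use the items $1,\dots,d$ and $y$. Let $H$ list all unordered pairs of these items, one pair after another. Each item occurs $d$ times in $H$. The family consists of the streams
$$H\ y^{16d^2}\ A\ B\ y^{8d},$$
where $A,B\subseteq[d]$ have size $d/4$, are listed in increasing order, and share exactly one item $x$.

Item $y$ has max-frequency $1$, and $x$ has max-frequency at least $4/(17d)$. Every other item has max-frequency below $1/(8d)$. Indeed, a window containing it either misses $H$ and has count $1$, or meets $H$ and has count at most $d+1$ and length above $16d^2$. So $\{y,x\}$ is the only $3/2$-answer.

One algorithm with $s$ bits for this family gives a protocol for set disjointness. Alice runs it through $A$ and sends its state. Bob finishes the run, and they check the proposed common item with $O(\log d)$ more bits.

Deciding disjointness with bounded error needs $\Omega(d)$ bits, even for sets of size $d/4$ that share at most one element [17]. Hence $s=\Omega(d)=\Omega(\sqrt n)$.

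Now fix a member $Q$. Let $prev(t)$ be the previous position of $Q$ holding the same item as position $t$, or $t$ itself if there is none. On input $x_1\cdots x_n$, the monitor evaluates the fingerprint
$$\sum_t(x_t-x_{prev(t)})\,\xi^t$$
at a random $\xi$, modulo a prime between $3mn$ and $6mn$. This takes one pass and $O(\log n)$ bits, because $Q$ determines the coefficient of each $x_t$.

The polynomial is identically zero exactly when positions that agree in $Q$ also agree in the input. Otherwise it vanishes at $\xi$ with probability at most $1/3$. The monitor also checks that the two entries of each pair in the $H$ part differ.

If the polynomial is identically zero and all pairs differ, the input is a renaming of $Q$. When both tests pass, the monitor outputs the items it read in the roles of $y$ and $x$. $\square$

## 4. EXACT PRUNING UNDER AN UNKNOWN DISTRIBUTION

Exact answers are possible with little memory in the stochastic setting of [14], without any knowledge of the distribution. In this section the measure is max-frequency, and $\theta_k(t)$ is its $k$-th largest value at time $t$. We set $\theta_k(t)=0$ if fewer than $k$ items have appeared.

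Write $f_j(t)=freq(s_j,S_{j,t})$ and $H_j=MaxFreq(s_j,S_{j-1})$, with $H_1=0$. Position $j$ is a *border* of the item $s_j$ at time $t$ if
$$f_j(u)>H_j\qquad\text{for all }j\le u\le t.$$
Calders et al. [4] showed that only these positions can still start the longest maximizing window of an item.

We restate MinSummary$(k,l)$ from [14], with its border test made explicit. It keeps a threshold, initially $\beta_0=0$, and a set of positions with their items and counts. An item is *represented* if it has a stored position. Its *value* is the largest current $f_j$ over its stored positions. At time $t$, the algorithm does the following.

1. It stores position $t$, together with the value $h_t$ that $s_t$ had at time $t-1$. If $s_t$ was not represented, $h_t=0$.
2. It deletes every position $j$ with $f_j(t)\le h_j$ or $f_j(t)<\beta_{t-1}$.
3. If at least $l$ items are represented, it sets $\beta_t$ to their smallest value. Otherwise $\beta_t=\beta_{t-1}$.

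The threshold never decreases. A query returns the $k$ represented items of largest value.

**LEMMA 5.** *On every stream, after step $t$:*

*(a) all stored positions are borders;*

*(b) an item that has appeared is represented if and only if its max-frequency is at least $\beta_{t-1}$, and its value is then its max-frequency;*

*(c) at most $l$ items are represented, and $\beta_t\le\max_{u\le t}\theta_l(u)$.*

PROOF. We use induction on $t$. Consider a position $j\le t$. If $s_j$ was represented at time $j-1$, or had not yet appeared, then $h_j=H_j$. Otherwise $h_j=0$ and $H_j<\beta_{j-2}$. In that case, passing the threshold test at a time $u\ge j$ already implies $f_j(u)>H_j$.

Thus the stored positions are exactly the borders $j$ with $f_j(u)\ge\beta_{u-1}$ for all $j\le u\le t$. This proves (a).

Let $a$ have max-frequency $\mu>0$, and let $S_{j,t}$ be the longest window attaining it. Then $s_j=a$. Every prefix of this window has frequency at least $\mu$, since otherwise the rest of the window would exceed $\mu$. Also $H_j<\mu$, since otherwise a longer window would attain at least $\mu$.

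So $j$ is stored whenever $\mu\ge\beta_{t-1}$. Conversely, any stored position of $a$ shows that $\mu\ge\beta_{t-1}$. This proves (b).

For (c), only $s_t$ can become newly represented. Suppose that it does, and that $l$ items were represented at time $t-1$. One of them had max-frequency exactly $\beta_{t-1}$. That item did not arrive at time $t$, so its max-frequency strictly decreases and it disappears. Hence there are never more than $l$ items. By (b), whenever step 3 resets the threshold, it sets it to $\theta_l(t)$. $\square$

It remains to show that $\theta_l$ at earlier times does not overtake $\theta_k$ at later times, and that items have few borders. We use two known facts.

**Negative association [12, 9].** The coordinates of a uniformly random arrangement of a fixed list of real numbers are negatively associated. Nondecreasing functions of disjoint sets of coordinates are again negatively associated. A sum $N$ of negatively associated indicators with mean $\mu>0$ satisfies, for $y>0$,
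$$\Pr[N\ge\mu+y]\le e^{-y^2/(2\mu+y)},\qquad\Pr[N\le\mu-y]\le e^{-y^2/(2\mu)}.$$

**Convex minorants [19, 1].** Suppose that a walk has $t$ exchangeable increments, and that almost surely no two different nonempty subsets of them have the same mean. Then the number of linear pieces of its greatest convex minorant is distributed as a sum of independent indicators with means $1,\frac12,\dots,\frac1t$. Romano et al. [18] use convex minorants in the same way to count candidate change points.

**THEOREM 4.** *Let $S_n$ be exchangeable. For example, it may be i.i.d. from an arbitrary distribution, or a uniformly random ordering of an arbitrary multiset. Let $0<\delta<1$ and*
$$l=\Bigl\lceil\Bigl(\sqrt k+\sqrt{8\ln(4n^3/\delta)}\Bigr)^2\Bigr\rceil.$$
*With probability at least $1-\delta$, the following holds simultaneously for all $t\le n$. MinSummary$(k,l)$ reports an exact top-$k$ list with exact max-frequencies, or all items seen if there are fewer than $k$. It stores at most $l$ items and at most $l\log(4n^3/\delta)$ borders.*

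PROOF. Condition on the multiset of items, so that the order is uniformly random.

*Exactness.* For $\varphi>0$, let $N_t(\varphi)$ be the number of items with max-frequency at least $\varphi$ at time $t$, and let $\mu_t(\varphi)$ be its mean. For $u\le t$, the last $u$ elements of $S_t$ have the same distribution as $S_u$. Allowing longer windows can only increase a max-frequency. Hence
$$\mu_u(\varphi)\le\mu_t(\varphi)\qquad(u\le t).\tag{4}$$

Fix $t$, and distinguish the $n$ elements of the multiset. For an element $e$, let $V(e)$ be its position if that position is at most $t$, and $0$ otherwise. Then $V$ is a uniformly random arrangement of the list $(1,\dots,t,0,\dots,0)$. Moreover,
$$MaxFreq(a,S_t)=\max_{1\le j\le t}\frac{|\{e:\ e\text{ is a copy of }a,\ V(e)\ge j\}|}{t-j+1}.$$
This is a nondecreasing function of the coordinates that belong to $a$. So $N_t(\varphi)$ is a sum of negatively associated indicators.

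Put $x=\ln(4n^3/\delta)$. By the two tail bounds, except with probability $2e^{-x}$, the variable $N=N_t(\varphi)$ with mean $\mu$ satisfies
$$\mu-\sqrt{2\mu x}\le N\le\mu+\sqrt{2\mu x}+x.$$
This implies
$$\Bigl|\sqrt{N_t(\varphi)}-\sqrt{\mu_t(\varphi)}\Bigr|\le\sqrt{2x}.\tag{5}$$
There are $n$ times and at most $n^2$ possible positive values of a max-frequency. So with probability at least $1-\delta/2$, inequality (5) holds for all these $t$ and $\varphi$.

Assume this event. Let $u\le t$ and suppose that $\varphi=\theta_l(u)>0$. Then $N_u(\varphi)\ge l$, and (4) and (5) give
$$\sqrt{N_t(\varphi)}\ge\sqrt l-2\sqrt{2x}\ge\sqrt k.$$
So $\theta_k(t)\ge\theta_l(u)$ for all $u\le t$. By Lemma 5(c), $\theta_k(t)\ge\beta_{t-1}$. By Lemma 5(b), the reported list and its values are exact.

*Memory.* Fix an item $a$ and a time $t$, and consider the walk $u\mapsto count(a,S_u)$ for $0\le u\le t$. If $j$ is a border of $a$, every chord ending at $j-1$ has smaller slope than every chord starting at $j-1$.

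Add to each increment an independent uniform number from $[0,1/(2n^2)]$. Different slopes originally differ by at least $1/n^2$, so these strict inequalities survive. Thus each border of $a$ starts a different piece of the perturbed walk's greatest convex minorant.

The perturbed increments are exchangeable and almost surely have distinct subset means. The number $F$ of pieces therefore satisfies
$$\mathbb E\,2^F=\prod_{i=1}^t(1+1/i)=t+1\le2n.$$
By Markov's inequality, $F\ge\log(4n^3/\delta)$ has probability at most $\delta/(2n^2)$. A union bound over at most $n$ items and $n$ times costs $\delta/2$. Lemma 5(a) and (c) finish the proof. $\square$

For $\delta=1/\mathrm{poly}(n)$, the memory is $O((k+\log n)\log n)$ words. It needs no gap between item probabilities and no skew.

Ordinary frequency behaves very differently. Suppose that each of $m\ge4k$ items occurs $n/m$ times, in random order. Whole-stream frequency then has $\Delta_k=m$. By Theorem 1, even a constant-factor safe answer needs $\Omega(m/\log n)-O(\log mn)$ bits. On the same streams, Theorem 4 finds the exact top-$k$ under max-frequency with high probability, using a number of words independent of $m$.

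## 5. CONCLUSIONS AND FUTURE WORK

For error-free constant-factor top-$k$ queries with $m\ge4k$, the crowding number determines the memory needed on each stream, up to polylogarithmic factors. One deterministic summary achieves this for all recency measures at once. Instance optimality fails for exact answers and against competitors that may err. On exchangeable streams, however, MinSummary is exact with high probability while tracking $k+O(\sqrt{k\log n}+\log n)$ items.

We have not shown that the logarithmic overhead in Theorem 3 is optimal. In particular, we do not know whether the factor $L$ in Theorem 1 can be removed. EpochSummary has not been evaluated experimentally. A further question is the corresponding theory for itemsets, where renaming one item changes many patterns at once.
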